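\documentclass[11pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{assume}{Standing Assumption}
\newtheorem*{defi}{Definition}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Lifetime Ruin under Correlated Stochastic Volatility]{Regularity of the Minimal Probability of Ruin under Correlated Stochastic Volatility: \\ A Sharp Criterion and a Counterexample}
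\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimal probability of lifetime ruin with constant consumption, interest and hazard rates. The Sharpe ratio of the single stock is a smooth function, bounded above and away from zero, of a multi-dimensional factor whose noise is additive, correlated with the stock, and not hedgeable in any direction. Under growth conditions on the coefficients, the ruin probability is convex in wealth, is locally $\mathcal C^{1,1}$ below the safe level, and is the convex dual of a controller-and-stopper game. We prove that it is regular, meaning $\mathcal C^2$ up to the ruin boundary and uniformly convex in a relative sense, if and only if the free boundary of the game is uniformly transversal to the stock noise. It is then the unique bounded classical solution of its degenerate Hamilton-Jacobi-Bellman equation, a unique optimal strategy exists, and the free boundary is smooth. For one Ornstein-Uhlenbeck factor, a constant excess return and a nondecreasing volatility function, the sign of the correlation is decisive. Regularity always holds when the correlation is nonpositive. For every positive correlation there is a volatility function for which strict convexity, smooth pasting and the existence of an optimal strategy all fail. This disproves assertions of Bayraktar, Hu, and Young (2011).

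\medskip
\noindent{\bf MSC 2020 Classification:} Primary 93E20, 91G10; Secondary 60G40, 35J70, 35R35.

\noindent{\bf JEL Classification:} Primary G11; Secondary C61.
\end{abstract}

\maketitle

\section{Introduction and Motivation}\label{sec:1}

Our aim is to determine when the minimum probability of lifetime ruin is a strictly convex classical solution of its Hamilton-Jacobi-Bellman (HJB) equation, in an incomplete market whose state cannot be reduced to one variable. Bayraktar and Young (2011) proved such a result for stochastic consumption. They reduced the problem to an ordinary differential equation and analyzed its concave dual, a game between a controller and a stopper. Bayraktar, Hu, and Young (2011, Section 3) carried the game over to stochastic volatility with arbitrary correlations. Referring to the earlier proof, they asserted that the game satisfies smooth pasting, that the ruin probability is strictly convex, and that the usual feedback strategy is optimal.

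With stochastic volatility, however, the HJB equation is a fully nonlinear partial differential equation. It loses ellipticity where the optimal position in the stock vanishes, and loses uniform ellipticity where that position blows up. Once the factor is correlated with the stock, the hedging demand can cancel the myopic demand, and neither degeneracy can be excluded in advance.

We show that the assertions above are false in general, and we find the condition on which regularity depends. Consumption, interest and hazard rates are constant throughout. The factor has additive noise that cannot be hedged in any direction, and the Sharpe ratio $\theta$ is smooth, bounded and bounded away from zero; Section~\ref{sec:2.1} has the full assumptions. Let $\rho$ be the loading of the factor on the stock noise, and let $y=y_0(x)$ be the free boundary of the game. The ruin probability is $\mathcal C^2$ and uniformly convex, in the sense of Section~\ref{sec:2.3}, if and only if
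\[
\essinf\,(\theta y_0+\rho\cdot\nabla y_0)>0 .
\]
Thus a first-order condition at the ruin boundary governs second-order regularity in the whole domain.

For one factor, the condition holds whenever $\rho\theta'\ge0$. With a constant excess return this is the leverage effect: volatility rises when the stock falls. In any dimension, the condition also holds when the correlation is small relative to the other coefficients. In the other direction, for every correlation of the opposite sign we construct a one-factor model in which the ruin probability is \emph{affine} in wealth on a segment, and no optimal strategy exists from the interior of that segment.

The lifetime ruin criterion was solved in the Black-Scholes market by Young (2004). The regularity theorems known to us for it and for related exit problems have one space variable. Besides Bayraktar and Young (2011), see Bayraktar and Zhang (2015) for ambiguity aversion, and Bai and Miao (2026) for a finite-horizon problem whose dual is a pure stopping problem.

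Games of stopping and control were studied for a linear diffusion by Karatzas and Sudderth (2001). In several dimensions, Bayraktar and Huang (2013) and Nutz and Zhang (2015) prove that such games have a value, but do not address classical regularity. More is known when there is no controller. De Angelis and Stabile (2019) obtain Lipschitz boundaries. De Angelis and Peskir (2020) derive smooth pasting from probabilistic regularity of the boundary. Ferrari and Sch\"utz (2026) treat the dual of a portfolio problem with a stochastic risk premium in a complete market.

Our proofs use several known ideas. Estimating second differences first at the boundary and then along controlled paths goes back to Krylov (1990). The Legendre transform was used to flatten free boundaries by Kinderlehrer and Nirenberg (1977). Our boundary analysis ends with the theorem of Savin (2007). In the interior we adapt the auxiliary quadratic problems of Kramkov and S\^irbu (2006) and Mostovyi and S\^irbu (2019), who treat utility of terminal wealth. We also use reflection coupling, as in Lindvall and Rogers (1986), and a variant of the sliding method of Berestycki and Nirenberg (1991).

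Section~\ref{sec:2} describes the ruin problem and the game and states the theorems. Section~\ref{sec:3} contains the proofs, beginning with an outline in Section~\ref{sec:3.1}. Section~\ref{sec:4} sums up and records what remains open.

\section{Two Related Optimal Control Problems}\label{sec:2}

Sections~\ref{sec:2.1} and~\ref{sec:2.2} present the two problems and the properties that hold for every correlation. Section~\ref{sec:2.3} gives the criterion for regularity. Section~\ref{sec:2.4} gives cases in which it holds and cases in which it fails.

\subsection{Probability of Lifetime Ruin with Stochastic Volatility}\label{sec:2.1}

Let $B$ and $\bar B$ be independent Brownian motions of dimensions $1$ and $d$. There is a riskless asset with interest rate $r>0$. The factor $X$ and the stock $S$ follow
\[
dX_t=b(X_t)\,dt+\rho\,dB_t+\Gamma\,d\bar B_t,\qquad
dS_t=S_t\big((r+f(X_t)\theta(X_t))\,dt+f(X_t)\,dB_t\big),
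\]
with $X_0=x\in\R^d$. If the stock has a constant drift $\mu>r$, then $\theta=(\mu-r)/f$.

\begin{assume}
The vector $\rho\in\R^d$ and the invertible $d\times d$ matrix $\Gamma$ are constant, and $f$ is positive and continuous. The functions $\theta$ and $b$ are smooth, and each of their derivatives of order at least one is bounded. Moreover, $0<\theta_-:=\inf\theta\le\theta_+:=\sup\theta<\infty$, and $x\cdot b(x)\le C(1+|x|)$ for some $C$.
\end{assume}

The last condition allows bounded drifts and Ornstein-Uhlenbeck drifts. The individual consumes at the rate $c>0$ and holds the amount $\pi_t$ in the stock, so her wealth follows
\[
dW_t=\big(rW_t+f(X_t)\theta(X_t)\pi_t-c\big)\,dt+f(X_t)\pi_t\,dB_t,\qquad W_0=w .
\]
A strategy is admissible if it is progressively measurable for the augmented filtration of $(B,\bar B)$ and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$. The time of death $\tau_d$ is independent of $(B,\bar B)$ and exponential with parameter $\la>0$. With $\tau=\inf\{t:W_t\le0\}$, the minimum probability of lifetime ruin is
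\[
\psi(w,x)=\inf_\pi\P(\tau<\tau_d).
\]
It vanishes at and above the safe level $c/r$.

We write $\nabla$ for the gradient in $x$ and $D$ for the gradient in all variables. Put $\Sigma=\rho\rho^\top+\Gamma\Gamma^\top$ and $\cA=b\cdot\nabla+\frac12\tr(\Sigma\nabla^2)$. The HJB equation on $(0,c/r)\times\R^d$ is
\begin{equation}\label{eq:HJB}
\begin{split}
&\la v=(rw-c)v_w+\cA v+\inf_\pi\Big[f\pi\,(\theta v_w+\rho\cdot\nabla v_w)+\tfrac12f^2\pi^2v_{ww}\Big],\\
&v(0,x)=1,\qquad v(c/r,x)=0 .
\end{split}
\end{equation}

\begin{thm}\label{thm:C11}
The function $\psi$ is continuous on $[0,c/r]\times\R^d$, where it is strictly decreasing and convex in $w$. Its gradient is locally Lipschitz on $[0,c/r)\times\R^d$, and almost everywhere on that set
\begin{equation}\label{eq:ae}
(\theta\psi_w+\rho\cdot\nabla\psi_w)^2=2\psi_{ww}\big(\cA\psi+(rw-c)\psi_w-\la\psi\big).
\end{equation}
The function $y_0(x):=-\psi_w(0,x)$ is Lipschitz, semiconvex, bounded, and bounded away from zero.
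\end{thm}

\begin{proof}
The argument is outlined in items 1 and 2 of Section~\ref{sec:3.1} and given in Section~\ref{sec:3.2}.
\end{proof}

\subsection{Controller-and-Stopper Problem}\label{sec:2.2}

The controller chooses a progressively measurable, locally square-integrable, $\R^d$-valued process $\alpha$ in
\[
dY_t=(\la-r)Y_t\,dt-\theta(X_t)Y_t\,dB_t+\alpha_t\cdot d\bar B_t,\qquad Y_0=y>0 .
\]
We require that $Y\ge0$ and that $e^{(r-\la)t}Y_t$ be a martingale. The stopper chooses a stopping time $\sigma\in[0,\infty]$ and pays the controller
\[
\mathcal J(\alpha,\sigma)=\E^x\Big[\int_0^\sigma e^{-\la t}cY_t\,dt+e^{-\la\sigma}\min(cY_\sigma/r,1)\Big].
\]
This is the game of Bayraktar, Hu, and Young (2011), with the class of controls made explicit. The duality they stated is valid for every correlation.

\begin{thm}\label{thm:game}
The game has a value $\hat\psi$, and
\[
\hat\psi(y,x)=\sup_\alpha\inf_\sigma\mathcal J=\inf_\sigma\sup_\alpha\mathcal J=\min_{0\le w\le c/r}\big[\psi(w,x)+wy\big].
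\]
\end{thm}

\begin{proof}
This is item 3 of Section~\ref{sec:3.1}, and it is proved in Section~\ref{sec:3.3}.
\end{proof}

By convexity, $\hat\psi(y,x)=1$ exactly when $y\ge y_0(x)$, so the graph of $y_0$ is the free boundary of the game. The left derivative $\hat\psi_y(y_0(x)-,x)$ equals the largest $w$ such that $\psi(\cdot,x)$ is affine on $[0,w]$. \emph{Smooth pasting} at $x$ means that this derivative is zero.

\subsection{Regularity and the Free Boundary of the Game}\label{sec:2.3}

\begin{defi}
We call $\psi$ \emph{regular} if $\psi\in\mathcal C^2([0,c/r)\times\R^d)$ and $\psi\psi_{ww}/\psi_w^2$ is bounded away from zero on that set.
\end{defi}

In the Black-Scholes market this ratio is a positive constant. In the game, the stock noise moves $(Y,X)$ in the direction $(-\theta y,\rho)$. The following condition says that this direction crosses the free boundary at a uniformly positive rate:
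\begin{equation}\label{eq:T}
\essinf_{x\in\R^d}\ \big(\theta(x)y_0(x)+\rho\cdot\nabla y_0(x)\big)>0 .\tag{T}
\end{equation}

\begin{thm}\label{thm:main}
The function $\psi$ is regular if and only if \eqref{eq:T} holds. In that case:
\begin{itemize}
\item[(i)] $\psi$ is the only bounded solution of \eqref{eq:HJB} in $\mathcal C([0,c/r]\times\R^d)\cap\mathcal C^2((0,c/r)\times\R^d)$.
\item[(ii)] From every initial state there is an optimal strategy. Until wealth leaves $(0,c/r)$, it is unique and satisfies
\begin{equation}\label{eq:feedback}
\pi_t^*=-\frac{\theta\psi_w+\rho\cdot\nabla\psi_w}{f\,\psi_{ww}}(W_t^*,X_t).
\end{equation}
\item[(iii)] $\psi$ is $\mathcal C^\infty$ near $w=0$, up to the boundary. The free boundary $y_0$ is $\mathcal C^\infty$, and smooth pasting holds at every $x$.
\end{itemize}
\end{thm}

\begin{proof}
The argument is outlined in items 4 through 7 of Section~\ref{sec:3.1} and given in Section~\ref{sec:3.4}.
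\end{proof}

Condition \eqref{eq:T} concerns the numerator of \eqref{eq:feedback} only at $w=0$. The proof allows $\pi^*$ to vanish on an arbitrary set away from that boundary.

\subsection{The Role of the Correlation}\label{sec:2.4}

Define $\vartheta=(\theta,\Gamma^{-1}(b-\rho\theta)):\R^d\to\R^{1+d}$.

\begin{thm}\label{thm:suff}
Condition \eqref{eq:T} holds, and hence $\psi$ is regular, in each of the following cases:
\begin{itemize}
\item[(a)] $\rho\cdot\nabla\theta\ge0$, and $b(x+t\rho)-b(x)$ is a multiple of $\rho$ for all $x\in\R^d$ and $t\in\R$;
\item[(b)] $\sup|(\rho\cdot\nabla)\vartheta|<\sqrt\la\,\theta_-$.
\end{itemize}
\end{thm}

The condition on $b$ in (a) is automatic when $d=1$. For a linear drift, it holds when $\rho$ is an eigenvector of the drift matrix.

Now consider the standard one-factor model
\begin{equation}\label{eq:OU}
dX_t=-b_0X_t\,dt+\rho\,dB_t+\sqrt{1-\rho^2}\,d\bar B_t,\qquad \theta=(\mu-r)/f,
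\end{equation}
in which $b_0>0$, $\mu>r$ and $|\rho|<1$.

\begin{thm}\label{thm:counter}
In \eqref{eq:OU}, let $r,\la,c,b_0,\mu$ be arbitrary, and let $\rho\in(0,1)$. There exist a smooth, positive, nondecreasing volatility function $f$, constant on each side of a bounded interval, a point $x_0$, and a level $w_1\in(0,c/r)$ such that:
\begin{itemize}
\item[(i)] $\psi(w,x_0)=1-y_0(x_0)w$ for $0\le w\le w_1$;
\item[(ii)] smooth pasting fails at $x_0$;
\item[(iii)] no optimal strategy exists from $(w,x_0)$ when $0<w<w_1$.
\end{itemize}
\end{thm}

\begin{proof}[Proofs of Theorems \ref{thm:suff} and \ref{thm:counter}]
These are items 8 through 10 of Section~\ref{sec:3.1}, and they are carried out in Sections~\ref{sec:3.5} and~\ref{sec:3.6}.
\end{proof}

A nondecreasing $f$ gives $\theta'\le0$, so the two theorems combine into a dichotomy.

\begin{cor}\label{cor:sign}
In \eqref{eq:OU}, $\psi$ is regular for every nondecreasing $f$ allowed by the Standing Assumption if and only if $\rho\le0$.
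\end{cor}

After an affine change of the factor, \eqref{eq:OU} is the model of Bayraktar, Hu, and Young (2011) with a volatility that does not depend on their second factor. The additional Brownian motion in their filtration changes neither $\psi$ nor the proof of (iii), by Lemma~\ref{lem:ito} below. Hence Theorem~\ref{thm:counter} contradicts the smooth pasting in their (3.4) and the optimality claim in their Theorem 3.1 (numbering as in the arXiv version).

\section{Proofs of Theorems \ref{thm:C11}--\ref{thm:counter}}\label{sec:3}

\subsection{Scheme for Proving the Theorems}\label{sec:3.1}

\noindent{\it Theorems~\ref{thm:C11} and~\ref{thm:game}:}
\begin{itemize}
\item[1.] Move the dependence on $x$ into a density. Deduce convexity, a comparison principle, and semiconvexity of $y_0$; see Lemma~\ref{lem:stop} and Proposition~\ref{prop:basic}.
\item[2.] Bound second differences from above, first at the ruin boundary and then everywhere; see Lemma~\ref{lem:upper} and Proposition~\ref{prop:C11}.
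\item[3.] Identify the value of the game by a one-period minimax argument.
\end{itemize}

\noindent{\it Theorem~\ref{thm:main}:}
\begin{itemize}
\item[4.] Show that \eqref{eq:T} gives uniform convexity; see Proposition~\ref{prop:lower}.
\item[5.] Deduce existence and uniqueness of optimal strategies; see Proposition~\ref{prop:exist}.
\item[6.] Classify blow-ups at the ruin boundary and obtain smoothness near it; see Proposition~\ref{prop:bdry}.
\item[7.] Carry second-order differentiability inward along optimal paths; see Proposition~\ref{prop:interior}.
\end{itemize}

\noindent{\it Theorems~\ref{thm:suff} and~\ref{thm:counter}:}
\begin{itemize}
\item[8.] Prove by coupling that $y_0$ is monotone in case (a).
\item[9.] Prove a minimum principle for the marginal value of wealth; see Proposition~\ref{prop:min}.
\item[10.] Construct a volatility function for which that principle forces an affine segment.
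\end{itemize}

\subsection{Proof of Theorem~\ref{thm:C11}}\label{sec:3.2}

Choose the monetary unit so that $c=r$. The letters $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on the state. Set
\[
Z=1-W,\qquad \phi(z,x)=\psi(1-z,x),\qquad a=-f(X)\pi,\qquad (R,\bar R)=(B,\bar B)+\int_0^\cdot\vartheta(X_t)\,dt .
\]
Then $dZ=rZ\,dt+a\,dR$, and $\tau$ is the first time that $Z=1$. Nothing is lost by taking $a=0$ once $Z$ has left $(0,1)$. We also refer to $Z$, or to $m_t=e^{-rt}Z_t$, as the strategy. For $a\in\R$, let
\[
\cL^au=\cA u-\la u+rzu_z+a(\theta u_z+\rho\cdot\nabla u_z)+\tfrac12a^2u_{zz}.
\]
We call $u$ a \emph{subsolution} on an open set $O\subset(0,1)\times\R^d$ if $u\in\mathcal C^1(O)$ and $\cL^au\ge0$ in the sense of distributions for every $a\in\R$.

\begin{lem}\label{lem:ito}
If $u$ is a subsolution on $O$, then $e^{-\la t}u(Z_t,X_t)$ is a local submartingale until the exit from $O$. This holds for every strategy, even one adapted to a larger filtration in which $(B,\bar B)$ is a Brownian motion.
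\end{lem}

\begin{proof}
The second-order coefficients of $\cL^a$ are constant, and $Du$ is continuous. So the mollifications $u_n$ of $u$ satisfy $\cL^au_n\ge-o(1)(1+|a|)$, locally uniformly in $O$ and uniformly in $a$. Apply It\^o's formula to $u_n$, localize, and let $n\to\infty$.
\end{proof}

We have $X=X^x:=x+\rho R+\Gamma\bar R$, so $(R,\bar R)$ generates the same filtration as $(B,\bar B)$. By Girsanov's theorem, its law on $[0,t]$ has the density
\[
\Lambda_t^x=\exp\Big(\int_0^t\vartheta(X^x_s)\cdot d(R,\bar R)_s-\tfrac12\int_0^t|\vartheta(X_s^x)|^2ds\Big)
\]
with respect to Wiener measure $\Q$. We may therefore place all strategies on Wiener space. From now on $\E$ is expectation under $\Q$, and $\E^x$ is expectation in the original model. With $K_t^x=e^{-\la t}\Lambda_t^x$,
\[
\phi(z,x)=\inf\E K^x_\tau ,
\]
and \emph{the set of strategies no longer depends on $x$}. Any expression with a factor $K$ is zero at time $\infty$. An \emph{$R$-martingale} is a constant plus a square-integrable stochastic integral with respect to $R$. Each strategy $m$ is a bounded $R$-martingale with $m_\infty=e^{-r\tau}$.

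We take a version of $K^x_t$ that is smooth in $x$ (Kunita, 1990). For $e\in\R^d$,
\begin{equation}\label{eq:dK}
\partial_eK=KN,\qquad \partial_e^2K=K\big(N^2+N'-\langle N\rangle\big),
\end{equation}
where $N$ and $N'$ are the integrals of the bounded processes $\partial_e\vartheta(X)$ and $\partial_e^2\vartheta(X)$ with respect to $(B,\bar B)$. Let
\[
\Xi=1+|X|+(|\nabla K|+|\nabla^2K|)/K .
\]
The process $(1+|X|^2)^{1/2}$ has bounded volatility and a drift that is bounded above. Hence $\E^x\sup_{s\le t}\Xi_s^n$ grows at most polynomially in $t$, for each $n$. As $\sigma$ ranges over all stopping times, it follows that
\begin{equation}\label{eq:UI}
\{K_\sigma\Xi_\sigma^n\}\text{ is uniformly integrable},\qquad \lim_{t\to\infty}\sup_\sigma\E[K_\sigma\Xi_\sigma^n;\sigma>t]=0 .
\end{equation}
The expectations $\E[K_\sigma\Xi^n_\sigma]$ are bounded locally uniformly in $x$. They are bounded uniformly in $x$ if $|X|$ is omitted from $\Xi$.

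\begin{lem}\label{lem:stop}
Let $\sigma$ be a stopping time, and put $I(x)=\E K_\sigma^x$ and $J=1-I$. With $C$ independent of $\sigma$,
\[
\E\big(|\nabla K^x_\sigma|+|\nabla^2K^x_\sigma|\big)\le CI^{3/4},\qquad
|\partial_eJ|\le\la^{-1/2}\|\partial_e\vartheta\|_\infty J,\qquad \nabla^2J\ge-CJ\,\mathrm{Id}\quad\text{a.e.}
\]
\end{lem}

\begin{proof}
The first bound is H\"older's inequality combined with the moment bounds above. By Fubini's theorem it gives $I\in\mathcal C^{1,1}$, and we may differentiate under the expectation for almost every $x$. Next,
\[
J=\la\int_0^\infty e^{-\la t}\,\E[\Lambda^x_t;\sigma>t]\,dt=\P^x(\tau_d<\sigma)=\la\E^x[\sigma\wedge\tau_d].
\]
By \eqref{eq:dK}, $\partial_eJ=\E^x[N_{\sigma\wedge\tau_d};\tau_d<\sigma]$. Since $\E^xN^2_{\sigma\wedge\tau_d}\le\|\partial_e\vartheta\|_\infty^2J/\la$, the Cauchy-Schwarz inequality gives the second bound.

In the corresponding formula for $\partial_e^2J$, drop $N^2$ and treat $N'$ as we treated $N$. The remaining term is at least $-C\E^x[\tau_d;\tau_d<\sigma]$. This expectation is at most $J/\la$ by Chebyshev's association inequality, because $\P^x(\sigma>t)$ decreases in $t$.
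\end{proof}

For $\eta>0$, let $p(\eta)>1$ be the root of $rp-\la=\eta^2p/(2(p-1))$, and put $p_\pm=p(\theta_\pm)$. Note that $rp_->\la$. Define
\[
A(s,x)=\frac{1-\phi(1-s,x)}{s},\qquad 0<s\le1,\qquad\text{and}\qquad y_0(x)=A(0+,x).
\]

\begin{prop}\label{prop:basic}
The function $\phi$ is continuous, and it is convex in $z$. Moreover:
\begin{itemize}
\item[(i)] $z^{p_+}\le\phi\le z^{p_-}$, and almost everywhere $\phi\le z\phi_z\le p_+\phi$ and $|\nabla\phi|\le C\phi^{3/4}$.
\item[(ii)] For every strategy, $K\phi(Z,X)$ is a submartingale up to $\tau$. Hence $\E[K_\sigma\phi(Z_\sigma,X_\sigma)]\ge\phi(z,x)$ for $\sigma\le\tau$, and the left side is at most $\phi(z,x)+\delta$ if $Z$ is $\delta$-optimal. Also, $\cL^a\phi\ge0$ in the sense of distributions for every $a$.
\item[(iii)] If $O$ is bounded and $u\in\mathcal C(\bar O)$ is a subsolution on $O$, then $u-\phi\le\sup_{\partial O}(u-\phi)^+$ on $O$.
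\item[(iv)] $A$ is nonincreasing in $s$, and $p_--Cs\le A\le p_+$. For every $s$, including $s=0+$, we have $|\partial_eA|\le\la^{-1/2}\|\partial_e\vartheta\|_\infty A$ and $\nabla^2A\ge-C\,\mathrm{Id}$ in the sense of distributions.
\end{itemize}
\end{prop}

\begin{proof}
For $p>1$,
\begin{equation}\label{eq:power}
\min_a\cL^az^p=z^p\Big(rp-\la-\frac{\theta^2p}{2(p-1)}\Big).
\end{equation}
Thus $KZ^{p_+}$ is a submartingale for every strategy, and $KZ^{p_-}$ is a supermartingale for $a=-\theta Z/(p_--1)$. This gives the bounds on $\phi$.

Multiplying a strategy by a constant less than one delays ruin, so $\phi$ is nondecreasing in $z$. Let $1<\kappa<1/z$, and let $\sigma$ be the ruin time of $\kappa Z$. Then $\E K_\tau\ge\E[K_\sigma Z_\sigma^{p_+}]=\kappa^{-p_+}\E K_\sigma$, so $\phi(\kappa z,x)\le\kappa^{p_+}\phi(z,x)$. By Lemma~\ref{lem:stop}, the functions $I^{1/4}$ are uniformly Lipschitz, and so is $\phi(z,\cdot)^{1/4}$. This proves continuity and the upper bounds on the derivatives.

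Suppose that $Z$ is $\delta$-optimal at $(z',x')$. By continuity of $\phi$ and of $I$, the strategy $(z/z')Z$ is $2\delta$-optimal at all nearby $(z,x)$ with $z\le z'$. Nearly optimal continuations can therefore be pasted at a stopping time over a countable partition of the state space. This is the usual dynamic programming argument, and it gives the submartingale property.

Taking $a$ constant shows that $\cL^a\phi\ge0$ in the viscosity sense, and hence in the sense of distributions (Ishii, 1995). Divide by $a^2$ and let $a\to\infty$ to get $\phi_{zz}\ge0$. Since $\phi(0,x)=0$, we also get $\phi\le z\phi_z$.

For (iii), follow a $\delta$-optimal strategy until it leaves $O$, and apply Lemma~\ref{lem:ito} and (ii). For (iv), note that $sA(s,\cdot)$ is a supremum of functions $J$, each bounded by $p_+s$. Now use Lemma~\ref{lem:stop}, convexity and (i).
\end{proof}

\begin{lem}\label{lem:upper}
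For all $s$ and $x$, we have $y_0(x)-A(s,x)\le Cs+Cs^2(1+|x|)^4$.
\end{lem}

\begin{proof}
Since $A$ is bounded, it suffices to prove the bound $Cs_0$ at points $(s_0,x_0)$ where $s_0(1+|x_0|)^2$ is below a small constant. Put $A_0=A(s_0,x_0)$ and $4\eta=rp_--\la>0$. On the set $\{0<s<s_0,\ \delta|x-x_0|^2<p_+s_0\}$, consider
\[
u(1-s,x)=1-s\big(A_0+L(2s_0-s)\big)-\delta|x-x_0|^2 ,
\]
where $\delta\tr\Sigma=\eta$. Here $u\le1$, $A_0\le u_z\le A_0+2Ls_0$ and $u_{zz}=2L$. Hence
\[
\min_a\cL^au\ge r(1-s_0)A_0-\la-\eta-C\sqrt{s_0}\,(1+|x_0|)-\frac{\theta_+^2(p_++2Ls_0)^2}{4L}.
\]
The right side is positive if we first take $L$ large and then $s_0(1+|x_0|)^2$ small.

We check that $u\le\phi$ on the boundary. This is clear at $s=0$. On the lateral boundary, $u\le1-p_+s_0\le\phi$. At $s=s_0$, the Lipschitz bound on $A$ gives $\phi-u\ge Ls_0^2+\delta|x-x_0|^2-Cs_0|x-x_0|$, which is nonnegative for large $L$. By Proposition~\ref{prop:basic}(iii), $u\le\phi$ inside. Taking $x=x_0$ and $s\to0$ gives $y_0(x_0)\le A_0+2Ls_0$.
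\end{proof}

\begin{prop}\label{prop:C11}
The gradient of $\phi$ is locally Lipschitz on $(0,1]\times\R^d$. Almost everywhere,
\begin{equation}\label{eq:hess}
0\le z^2\phi_{zz}\le C\phi,\qquad z|\nabla\phi_z|\le C(1+|x|)^{1/2}\phi^{3/4},\qquad |\nabla^2\phi|\le C(1+|x|)\phi^{1/2},
\end{equation}
and $(\theta\phi_z+\rho\cdot\nabla\phi_z)^2=2\phi_{zz}\,\cL^0\phi$.
\end{prop}

\begin{proof}
Fix $(z,x)$ with $0<z<1$, a small $\eps\ge0$ and a small $k\in\R^d$. Let $Z$ be $\delta$-optimal, let $\sigma$ be the ruin time of $(1+\eps)Z$, and put $s=\eps/(1+\eps)$. At time $\sigma$, the strategies $(1+\eps)Z$, $Z$ and $(1-\eps)Z$ equal $1$, $1-s$ and $1-2s$. Write $K=K_\sigma^x$ and $K^\pm=K_\sigma^{x\pm k}$. By Proposition~\ref{prop:basic}(ii), the second difference
\[
\phi((1+\eps)z,x+k)+\phi((1-\eps)z,x-k)-2\phi(z,x)
\]
is at most $2\delta$ plus the expectation of
\[
(K^++K^--2K)+2s(K-K^-)A(2s,X_\sigma-k)+2sK\big(A(s,X_\sigma)-A(2s,X_\sigma-k)\big).
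\]
We have $\E K\le C(\phi+\delta)$, and so $\E K_\sigma^{x'}\le C(\phi+\delta+|k|)$ for $|x'-x|\le|k|$. Estimate the first two terms by Lemma~\ref{lem:stop}. Estimate the third by Proposition~\ref{prop:basic}(iv) and Lemma~\ref{lem:upper}. Letting $\delta\to0$, we bound the second difference by
\[
C(|k|^2+\eps|k|)(\phi+|k|)^{3/4}+C\eps(\eps+|k|)\phi+O(\eps^3)\le C\big(\eps^2\phi+|k|^2\phi^{1/2}\big)+o(\eps^2+|k|^2),
\]
locally uniformly in $(z,x)$. Therefore
\[
C\begin{pmatrix}\phi&0\\0&\phi^{1/2}\,\mathrm{Id}\end{pmatrix}-\begin{pmatrix}z^2\phi_{zz}&z\nabla\phi_z^\top\\ z\nabla\phi_z&\nabla^2\phi\end{pmatrix}
\]
is a nonnegative matrix of distributions. Its upper left entry is at most $C\phi$ by convexity. Its lower right block is at most $C(1+|x|)\phi^{1/2}\,\mathrm{Id}$, because $\Sigma$ is positive definite and $\cL^0\phi\ge0$ gives $\tr(\Sigma\nabla^2\phi)\ge-C(1+|x|)\phi^{3/4}$. The off-diagonal entries are bounded by the geometric mean of these two bounds. This proves \eqref{eq:hess}.

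At almost every point, $\phi$ has a second-order Taylor expansion and the quadratic $a\mapsto\cL^a\phi$ is nonnegative. If $\phi_{zz}=0$ there, then the linear coefficient vanishes and the equation holds. If $\phi_{zz}>0$, the equation says that $\min_a\cL^a\phi=0$. Suppose that this minimum is positive. The Taylor polynomial minus a small multiple of the squared distance to the point is then a strict subsolution on a small ball, and it lies strictly below $\phi$ on the boundary of the ball. Adding a small positive constant contradicts Proposition~\ref{prop:basic}(iii).
\end{proof}

Theorem~\ref{thm:C11} follows from Propositions~\ref{prop:basic} and~\ref{prop:C11}. In particular, $\phi$ is itself a subsolution, so Lemma~\ref{lem:ito} applies to it.

\subsection{Proof of Theorem~\ref{thm:game}}\label{sec:3.3}

Let $\phi^*(y,x)=\max_{0\le z\le1}(zy-\phi(z,x))$ for $y\in\R$. The minimum in the theorem equals $y-\phi^*(y,x)$. Since $e^{(r-\la)t}Y_t$ is a nonnegative martingale, $e^{-\la t}Y_t$ is of class (D), and
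\[
\mathcal J(\alpha,\sigma)=y-G(\alpha,\sigma),\qquad G(\alpha,\sigma)=\E^x\big[e^{-\la\sigma}(Y_\sigma-1)^+\big].
\]
It suffices to show that $\inf_\alpha\sup_\sigma G\le\phi^*\le\sup_\sigma\inf_\alpha G$.

For any strategy $Z$ and any $\alpha$, the process $e^{-\la t}Y_tZ_t$ is a local martingale, and up to $\tau$ it is dominated by $e^{-\la t}Y_t$. Hence $\E^x[e^{-\la\tau}Y_\tau]=yz$, and $G(\alpha,\tau)\ge yz-\E^xe^{-\la\tau}$. This proves the second inequality.

For the first, fix $t_0>0$. Let $n=y+\int\tilde\alpha\cdot d\bar R$ range over the square-integrable $\Q$-martingales of this form, and put $Y_t=e^{-rt}n_t/K_t$. When $n\ge0$, It\^o's formula shows that $Y$ comes from an admissible control. We have
\[
\E\big[K_{t_0}\phi^*(Y_{t_0},X_{t_0})\big]=\max_\zeta\E\big[\zeta n_{t_0}-K_{t_0}\phi(e^{rt_0}\zeta,X_{t_0})\big],
\]
where $\zeta$ ranges over the $\mathcal F_{t_0}$-measurable variables with values in $[0,e^{-rt_0}]$. This set is convex and weakly compact in $L^2(\Q)$. The expectation is concave and weakly upper semicontinuous in $\zeta$, and it is affine and continuous in $n$. By the minimax theorem of Sion (1958), we may interchange $\inf_n$ and $\max_\zeta$.

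By martingale representation, the infimum over $n$ is $-\infty$ unless $\zeta=m_{t_0}$ for an $R$-martingale $m$. In that case $m$ is a strategy that is not ruined before $t_0$. The expectation is then at most $m_0y-\phi(m_0,x)$, by Proposition~\ref{prop:basic}(ii). Thus
\[
\inf_n\E\big[K_{t_0}\phi^*(Y_{t_0},X_{t_0})\big]\le\phi^*(y,x).
\]
We may restrict to $n\ge0$ by stopping $n$ at zero, since $\phi^*\ge0=\phi^*(0,\cdot)$.

For a fixed process $n/y\ge0$, the expectation above is continuous in $(y,x)$, because its integrand is dominated by $n_{t_0}$. We can therefore paste nearly optimal controls over countable partitions at the times $jt_0$, with errors summing to $\delta$. Since $\phi^*\ge y-1$, the resulting control satisfies $\E^x[e^{-\la\sigma'}(Y_{\sigma'}-1)]\le\phi^*(y,x)+\delta$ for every stopping time $\sigma'$ with values in $\{0,t_0,2t_0,\dots,\infty\}$.

Given any $\sigma$, replace it by $\infty$ on $\{Y_\sigma\le1\}$ and round it up to such a $\sigma'$. Rounding lowers $\E^x[e^{-\la\sigma}Y_\sigma]$ by at most $rt_0y$, and it lowers $\E^xe^{-\la\sigma}$. So $G(\alpha,\sigma)\le\phi^*+\delta+rt_0y$. Let $\delta,t_0\to0$. \qed

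\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:3.4}

Suppose first that $\psi$ is regular. Then \eqref{eq:ae} extends to the ruin boundary, where it reads
\[
(\theta y_0+\rho\cdot\nabla y_0)^2=2\phi_{zz}(1,x)\,(ry_0-\la)\ge c_0 .
\]
So the continuous function $\theta y_0+\rho\cdot\nabla y_0$ has one sign. If it were negative, we would have $\rho\cdot\nabla y_0\le-\theta_-p_-$ everywhere, which is impossible because $y_0$ is bounded. Hence \eqref{eq:T} holds.

For the rest of this section, assume \eqref{eq:T}, and let $\delta_0>0$ be the essential infimum there.

\begin{prop}\label{prop:lower}
Almost everywhere, $z^2\phi_{zz}\ge c_0\phi$.
\end{prop}

\begin{proof}
\emph{Step 1: the ruin boundary.} By Proposition~\ref{prop:basic}(iv), $\nabla^2\phi\le C(1-z)\,\mathrm{Id}$ and $|\nabla\phi|\le C(1-z)$. Hence $\cL^0\phi\le C$ where $(1-z)(1+|x|)\le1/2$. On that set, for any $L>0$, the inequality $\cL^{-2L}\phi\ge0$ gives
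\[
L\phi_{zz}-\rho\cdot\nabla\phi_z\ge\theta\phi_z-C/L .
\]
So the derivative of $y_0(x)-\phi_z(z,x)$ in the direction $(L,-\rho)$ is almost everywhere at most
\[
\theta(y_0-\phi_z)-\delta_0+C/L\le C(1-z)-\delta_0+C/L .
\]
This is at most $-\delta_0/2$ when $L$ is large and $1-z$ is small. Integrating in this direction up to $z=1$, and using convexity for larger $s$, we obtain
\[
y_0(x)-\phi_z(1-s,x)\ge c_0\min\big(s,(1+|x|)^{-1}\big).
\]
The integral of the left side from $0$ to $s$ is $s(y_0-A(s,\cdot))$. It follows that, for all $s\in(0,1]$ and $t\ge0$,
\begin{equation}\label{eq:young}
s\big(y_0(x)-A(s,x)\big)\ge ts-Ct^2-Ct^3(1+|x|)^2 .
\end{equation}
Indeed, if $t\le c_0/(1+|x|)$, then $ts$ exceeds the left side by at most $t^2/(2c_0)$. Otherwise $ts\le t\le t^3(1+|x|)^2/c_0^2$.

\emph{Step 2: the interior.} Fix $x$ and suppress it. Let $Z^1$ and $Z^2$ be $\delta$-optimal from $z_1<z_2$. Let $\sigma$ be the first time that $Z^2=1$ or $Z^1=Z^2$, and put $s=Z^2_\sigma-Z^1_\sigma$. By Proposition~\ref{prop:basic},
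\[
p_+\E[K_\sigma s]\ge\phi(z_2)-\phi(z_1)-\delta,\qquad \E[K_\sigma;s>0]\le\phi(z_2)+\delta .
\]
For $0<\kappa<1/2$, apply Proposition~\ref{prop:basic}(ii) to $Z^1$, $Z^2$ and $\kappa Z^1+(1-\kappa)Z^2$. This gives
\[
\kappa\phi(z_1)+(1-\kappa)\phi(z_2)-\phi(\kappa z_1+(1-\kappa)z_2)\ge\kappa\,\E\big[K_\sigma s\big(A(\kappa s,X_\sigma)-A(s,X_\sigma)\big)\big]-\delta .
\]
By \eqref{eq:hess}, $A(\kappa s,\cdot)\ge y_0-C\kappa$. Insert \eqref{eq:young} on $\{s>0\}$ and let $\delta\to0$. Then divide by $\kappa$ and let $\kappa\to0$. We get
\[
\phi(z_1)-\phi(z_2)+(z_2-z_1)\phi_z(z_2)\ge\frac{t}{p_+}\big(\phi(z_2)-\phi(z_1)\big)-Ct^2\phi(z_2)-O(t^3).
\]
With $\eps=1-z_1/z_2$, convexity gives $\phi(z_2)-\phi(z_1)\ge\eps\phi(z_2)$. Take $t=\eps/(2Cp_+)$. The right side is then at least $c_0\eps^2\phi(z_2)-O(\eps^3)$. Let $\eps\to0$.
\end{proof}

\begin{prop}\label{prop:exist}
From each $(z,x)\in(0,1)\times\R^d$ there is a unique optimal strategy $m$.
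\end{prop}

\begin{proof}
Let $m^j$ be a minimizing sequence with ruin times $\tau_j$, and put $\sigma=\tau_i\wedge\tau_j$. By Proposition~\ref{prop:basic}(ii),
\[
\E\Big[K_\sigma\Big(\phi(Z^i_\sigma,X_\sigma)+\phi(Z^j_\sigma,X_\sigma)-2\phi\big(\tfrac12(Z^i_\sigma+Z^j_\sigma),X_\sigma\big)\Big)\Big]\to0\qquad(i,j\to\infty).
\]
Since $\phi$ is continuous and strictly convex in $z$, we have $(m^i_\sigma-m^j_\sigma)1_{\{\sigma\le t\}}\to0$ in probability for each $t$. On $\{\sigma>t\}$, the difference is at most $e^{-rt}$ in absolute value. The sign of $e^{-r\tau_i}-e^{-r\tau_j}$ is known at time $\sigma$, so
\[
\E|e^{-r\tau_i}-e^{-r\tau_j}|=\E|m^i_\sigma-m^j_\sigma|\to0 .
\]
Hence the bounded martingales $m^j$ converge in $L^2$ to an $R$-martingale $m_t=\E[e^{-r\tau}\,|\,\mathcal F_t]$, where the stopping time $\tau$ is the limit of $\tau_j$ in probability. This formula shows that $e^{rt}m_t$ first reaches $1$ at time $\tau$. By Fatou's lemma, $\E K_\tau\le\phi(z,x)$, so $m$ is optimal. Uniqueness follows because every minimizing sequence converges.
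\end{proof}

For the next step we need Theorem 1.1 of Savin (2007), in the following form. Let $F(D^2u,Du,u,\cdot)=0$ be a degenerate elliptic equation on a ball that has $u\equiv0$ as a solution. Suppose that $F$ is $\mathcal C^2$ and uniformly elliptic when its first three arguments lie in a fixed neighborhood of zero. Then every viscosity solution with small enough supremum norm is bounded in $\mathcal C^{2,1/2}$ on the concentric ball of half the radius. The threshold and the bound depend only on the ball, the neighborhood, and the ellipticity constants and $\mathcal C^2$ norm of $F$ there.

\begin{prop}\label{prop:bdry}
There is a relatively open set $\cU\subset(0,1]\times\R^d$ that contains $\{1\}\times\R^d$ and on which $\phi$ is $\mathcal C^\infty$.
\end{prop}

\begin{proof}
Fix $\bar x$, and let $s_j\downarrow0$ and $x_j\to\bar x$. Define
\[
V_j(s,\xi)=s_j^{-2}\big[\phi(1-s_js,\,x_j+s_j\xi)-1+y_0(x_j)s_js\big].
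\]
Near $(1,\bar x)$, the Hessian of $\phi$ is bounded and $\phi_{zz}\ge c_0$. So for any large $L$, we have $\min_{|a|\le L}\cL^a\phi=0$ almost everywhere near that point. For $\mathcal C^{1,1}$ functions, solving such an equation almost everywhere is equivalent to solving it in the viscosity sense (Lions, 1983). The property is therefore stable under locally uniform limits.

Put $q=\theta(\bar x)y_0(\bar x)$ and $G_0=ry_0(\bar x)-\la>0$. Let $\cV$ be the set of functions $V$ on $\{s\ge0\}$ with the following properties:
\begin{itemize}
\item $V(0,\cdot)=0$ and $DV(0,0)=0$;
\item $|D^2V|\le C(\bar x)$, $V_{ss}\ge c_0$, and $V$ is concave in $\xi$;
\item $V$ solves
\begin{equation}\label{eq:limit}
\min_{|a|\le L}\big[G_0+aq+\mathcal M^aV\big]=0,\qquad \mathcal M^aV:=\tfrac12\tr(\Sigma\nabla^2V)-a\rho\cdot\nabla V_s+\tfrac12a^2V_{ss}.
\end{equation}
\end{itemize}
We fix $L$ so large that the minimum is interior for all such Hessians. The set $\cV$ is compact in $\mathcal C^1_{\rm loc}$. The sequence $V_j$ is precompact, and its limits lie in $\cV$. Concavity of the limits comes from $\nabla^2\phi\le C(1-z)\,\mathrm{Id}$.

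\emph{Step 1: linear boundary slope.} Suppose that $V\in\cV$ and $V_s(0,\xi)=-k\cdot\xi$. Then $|V+sk\cdot\xi|\le C(\bar x)s^2$. A bounded concave function on $\R^d$ is constant, so $V+sk\cdot\xi$ depends on $s$ alone. Equation \eqref{eq:limit} then gives
\[
V=P_k:=-sk\cdot\xi+\tfrac12\gamma_ks^2,\qquad \gamma_k=\frac{(q+\rho\cdot k)^2}{2G_0}\ge c_0 .
\]
In particular, the minimizer $a_k=-(q+\rho\cdot k)/\gamma_k$ is not zero. The symbol of $\mathcal M^{a_k}$ at $(\eta_0,\eta)$ is $\frac12(\rho\cdot\eta-a_k\eta_0)^2+\frac12|\Gamma^\top\eta|^2$, so this operator is elliptic.

\emph{Step 2: $y_0$ has no corner.} Take $x_j=\bar x$, and let $V$ be a limit of $V_j$. Then $V_s(0,\cdot)=-H$, where $H$ is the directional derivative of the semiconvex function $y_0$ at $\bar x$. The function $H$ is convex and positively homogeneous. Choose a point $e$ at which it is differentiable, and put $k=\nabla H(e)$. For $t\ge0$, the functions
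\[
V^t(s,\xi)=V(s,\xi+te)+stH(e)
\]
lie in $\cV$, and $V^t_s(0,\xi)\to-k\cdot\xi$ as $t\to\infty$. By Step 1, $V^t\to P_k$. Also, $t\mapsto V^t(s,\xi)$ is concave and bounded on $[0,\infty)$, hence nondecreasing. Therefore $V\le P_k$.

By \eqref{eq:limit}, $\mathcal M^{a_k}(P_k-V)\le0$. The nonnegative function $P_k-V$ and its gradient vanish at the origin. The strong minimum principle and Hopf's lemma for $\mathcal M^{a_k}$ give $V=P_k$. Thus $H$ is linear, and $y_0$ is differentiable at $\bar x$. Since $\bar x$ is arbitrary and $y_0$ is semiconvex, $y_0\in\mathcal C^1$.

\emph{Step 3: convergence of Hessians.} Let $k=\nabla y_0(\bar x)$. By Steps 1 and 2, $V_j\to P_k$ for every choice of $(s_j,x_j)$. Work on the ball of radius $1/2$ about $(s,\xi)=(1,0)$. The rescaled equation $\min_{|a|\le L}\cL^a\phi=0$ for $V_j$ is degenerate elliptic. Near the second-order jet of $P_k$, it is smooth and uniformly elliptic, and it converges smoothly to \eqref{eq:limit}.

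The linearization of \eqref{eq:limit} at $P_k$ is $\mathcal M^{a_k}$, whose Dirichlet problem is uniquely solvable. So the implicit function theorem gives exact solutions $P^j$ of the rescaled equations with $P^j\to P_k$ in $\mathcal C^{4,1/2}$. Savin's theorem applies to $V_j-P^j$ for large $j$. By interpolation, $V_j\to P_k$ in $\mathcal C^2$ near $(1,0)$.

The point $(1,0)$ corresponds to $(1-s_j,x_j)$, and the sequence was arbitrary. Hence $\phi$ is $\mathcal C^2$ up to the boundary in a neighborhood of $\{z=1\}$. On a smaller neighborhood $\cU$, the minimizing $a$ does not vanish, so the equation is smooth and elliptic there. The boundary $W^{2,p}$ estimates for difference quotients in $x$ show that $\nabla^2\phi$ and $\nabla\phi_z$ are H\"older continuous. By the equation, so is $\phi_{zz}$. Schauder theory now gives $\phi\in\mathcal C^\infty(\cU)$; see Gilbarg and Trudinger (2001, Chapters 6 and 9).
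\end{proof}

The next proposition uses no ellipticity.

\begin{prop}\label{prop:interior}
We have $\phi\in\mathcal C^2((0,1)\times\R^d)$.
\end{prop}

\begin{proof}
Fix $\zeta=(z,x)$. We show that $D\phi$ is \emph{strictly} differentiable at $\zeta$. This means that there is a linear map $\ell$ with
\[
D\phi(\zeta'')-D\phi(\zeta')=\ell(\zeta''-\zeta')+o(|\zeta''-\zeta'|)\qquad\text{as }\zeta',\zeta''\to\zeta .
\]
A map that is strictly differentiable at every point of an open set is $\mathcal C^1$ there, so this suffices.

\emph{Step 1: localization.} Let $m$, with $Z_t=e^{rt}m_t$, be optimal from $\zeta$. Define
\[
\Phi_t(u,x')=K_t^{x'}\phi(uZ_t,X_t^{x'}),\qquad \Pi_t=\Phi_t(1,x),\qquad \Theta_t=K_t\,\phi(Z_t,X_t)^{1/2}\,\Xi_t^2 .
\]
Up to $\tau$, the process $\Pi$ is a uniformly integrable martingale with terminal value $K_\tau$. For large $l$, let $T_l$ be the first time at which
\[
t=l,\qquad\text{or}\qquad Z_t\notin(1/l,1-1/l),\qquad\text{or}\qquad |X_t|+\|\log K_t^{\,\cdot}\|_{\mathcal C^3(\{|x'-x|\le1\})}\ge l .
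\]
The times $T_l$ increase to the exit time of $Z$ from $(0,1)$. On $[0,T_l]$, the processes $m$, $\Pi$ and $\Theta$ are bounded above and away from zero. On $\{\tau=\infty\}$, either $Z$ reaches $0$ or $T_l\to\infty$. So \eqref{eq:UI} shows that
\begin{equation}\label{eq:Theta}
\{\Theta_{T_l}\}\text{ is uniformly integrable},\qquad \E[\Theta_{T_l};\tau=\infty]\to0 .
\end{equation}

Let $t\le T_l$ and $|u-1|\le1/(2l)$, and let $x'$ lie in a small ball about $x$ whose radius depends on $l$. Proposition~\ref{prop:basic}(i), \eqref{eq:hess} and Proposition~\ref{prop:lower} give, almost everywhere in $(u,x')$,
\[
c_0\Pi_t\le\partial_u^2\Phi_t\le C\Pi_t,\qquad|\nabla\partial_u\Phi_t|\le C(\Pi_t\Theta_t)^{1/2},\qquad|\nabla^2\Phi_t|\le C\Theta_t .
\]
The constants do not depend on $l$. Put $\|(g,k)\|_t^2=\Pi_tg^2+\Theta_t|k|^2$. If two such points $(u,x')$ differ by $(\nu,\Delta x)$, then the difference $\Delta D\Phi_t$ of the gradients satisfies
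\begin{equation}\label{eq:mono}
|(g,k)\cdot\Delta D\Phi_t|\le C\|(g,k)\|_t\,\|(\nu,\Delta x)\|_t,\qquad
(\nu,0)\cdot\Delta D\Phi_t\ge c_0\Pi_t\nu^2-C\Theta_t|\Delta x|^2 .
\end{equation}

\emph{Step 2: a quadratic problem.} Let $E_l=\{(Z_{T_l},X_{T_l})\in\cU\}$. Define the random matrix $H_l$ to be $D^2\Phi_{T_l}(1,x)$ on $E_l$ and $\Pi_{T_l}\operatorname{diag}(1,0,\dots,0)$ off $E_l$. Write its first row as $\Pi_{T_l}(\chi_l,\beta_l)$. Then $c_0\le\chi_l\le C$ and $\Pi_{T_l}|\beta_l|^2\le C\Theta_{T_l}$.

Let $\widetilde\Q$ be the finite measure with density $K_\tau$ with respect to $\Q$. It is carried by $\{\tau<\infty\}$, and its density on $\mathcal F_{T_l}$ is $\Pi_{T_l}$. On $\{\tau<\infty\}$, Proposition~\ref{prop:bdry} shows that $E_l$ occurs for all large $l$ and that $(\chi_l,\beta_l)$ has a limit $(\chi,\beta)$. By \eqref{eq:Theta},
\[
\int|\beta_l|^2d\widetilde\Q=\E\big[\Pi_{T_l}|\beta_l|^2\big]\to\int|\beta|^2d\widetilde\Q<\infty .
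\]
Hence $\beta_l\to\beta$ in $L^2(\widetilde\Q)$.

Let $\cS_l$ be the closed subspace of $L^2(\widetilde\Q)$ formed by the variables $M_{T_l}/m_{T_l}$, where $M$ is an $R$-martingale with $M_0=0$. For any $R$-martingale $M$ and any stopping time $\sigma\le T_l$,
\begin{equation}\label{eq:nest}
M_\sigma/m_\sigma\in M_0/z+\cS_l .
\end{equation}
To see this, continue $M$ after $\sigma$ as $(M_\sigma/m_\sigma)m$, and subtract $(M_0/z)m$. In particular, the spaces $\cS_l$ increase.

Fix $(g_0,k)\in\R\times\R^d$. Let $g_l$ minimize $\int(\chi_lg^2+2g\,\beta_l\cdot k)\,d\widetilde\Q$ over $g\in g_0+\cS_l$. Equivalently,
\begin{equation}\label{eq:orth}
\chi_lg_l+\beta_l\cdot k\perp\cS_l\quad\text{in }L^2(\widetilde\Q).
\end{equation}
Let $g_\infty$ solve the same problem for $(\chi,\beta)$ and the closure of $\bigcup_l\cS_l$. Choose $\tilde g_l\in g_0+\cS_l$ with $\tilde g_l\to g_\infty$. Testing both orthogonality relations against $\tilde g_l-g_l$ gives, in the norm of $L^2(\widetilde\Q)$,
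\[
c_0\|\tilde g_l-g_l\|\le\|\chi_l\tilde g_l+\beta_l\cdot k-\chi g_\infty-\beta\cdot k\|\to0 .
\]
So $g_l$ converges in $L^2(\widetilde\Q)$. Since $\widetilde\Q(E_l^c)\to0$, this and \eqref{eq:Theta} imply
\begin{equation}\label{eq:delta}
\delta_l^2:=\E\big[\|(g_l,k)\|^2_{T_l};E_l^c\big]\to0 .
\end{equation}

\emph{Step 3: stability of optimal strategies.} Fix $l$. Let $m'$ and $m''$ be optimal from points $\zeta'=(z',x')$ and $\zeta''=(z'',x'')$ near $\zeta$. Let $\sigma$ be the minimum of $T_l$ and the first time that $|m'/m-1|$ or $|m''/m-1|$ reaches $1/(2l)$.

If $M$ is a bounded $R$-martingale and $|\eps|$ is small, then $m'+\eps M$ is a strategy up to $\sigma$. For $k'\in\R^d$, Proposition~\ref{prop:basic}(ii) gives
\[
\phi\big(\zeta'+\eps(M_0,k')\big)\le\E\,\Phi_\sigma\big((m'_\sigma+\eps M_\sigma)/m_\sigma,\ x'+\eps k'\big),
\]
with equality at $\eps=0$. So the two sides have the same derivative at $\eps=0$. Subtract this identity from the one for $\zeta''$, and write $\Delta$ for the difference. We obtain
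\begin{equation}\label{eq:foc}
(M_0,k')\cdot\Delta D\phi=\E\big[(M_\sigma/m_\sigma,k')\cdot\Delta D\Phi_\sigma\big].
\end{equation}
Here $D\Phi_\sigma$ is evaluated at $(m''_\sigma/m_\sigma,x'')$ and at $(m'_\sigma/m_\sigma,x')$. These gradients are bounded, so \eqref{eq:foc} extends by density to all $R$-martingales.

Put $\nu=(m''_\sigma-m'_\sigma)/m_\sigma$, and take $M=m''-m'$ and $k'=0$ in \eqref{eq:foc}. The left side is $O(|\Delta\zeta|^2)$, because $D\phi$ is locally Lipschitz. By \eqref{eq:mono} and \eqref{eq:UI},
\begin{equation}\label{eq:L2}
\E\|(\nu,\Delta x)\|_\sigma^2\le C(\zeta)|\Delta\zeta|^2 ,
\end{equation}
where $C(\zeta)$ does not depend on $l$. The same estimate holds, with the same $\sigma$, for the pairs $(\zeta,\zeta')$ and $(\zeta,\zeta'')$. So as $\zeta',\zeta''\to\zeta$, both $m'_\sigma/m_\sigma$ and $m''_\sigma/m_\sigma$ tend to $1$ in probability. In particular, $\Q(\sigma<T_l)\to0$.

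\emph{Step 4: linearization.} In \eqref{eq:foc}, take $k'=k$ and the $R$-martingale with $M_{T_l}=g_lm_{T_l}$, so that $M_0=g_0z$. We compare the right side with $\E[(g_l,k)\cdot H_l(\nu,\Delta x)]$ as $\zeta',\zeta''\to\zeta$. We split into three events, and on each we use the Cauchy-Schwarz inequality and \eqref{eq:L2}.
\begin{itemize}
\item On $\{\sigma<T_l\}$, both expectations are $o(|\Delta\zeta|)$. Indeed, $\sup_{t\le T_l}|M_t|\in L^2$, and the probability of the event tends to zero.
\item On $\{\sigma=T_l\}\cap E_l$, the function $\Phi_{T_l}$ is $\mathcal C^2$ near $(1,x)$. Hence $|\Delta D\Phi_\sigma-H_l(\nu,\Delta x)|\le\omega\,|(\nu,\Delta x)|$, where $\omega$ is bounded and tends to zero in probability. The difference is again $o(|\Delta\zeta|)$.
\item On $\{\sigma=T_l\}\cap E_l^c$, both expectations are at most $C(\zeta)\delta_l|\Delta\zeta|$ in absolute value, by \eqref{eq:mono} and \eqref{eq:delta}.
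\end{itemize}
By \eqref{eq:nest}, $\nu-\Delta z/z\in\cS_l$. So \eqref{eq:orth} gives
\[
\E\big[(g_l,k)\cdot H_l(\nu,\Delta x)\big]=\E\big[(g_l,k)\cdot H_l(\Delta z/z,\Delta x)\big]=:\ell_l(\Delta\zeta).
\]
The linear form $\ell_l$ does not depend on $\zeta'$ or $\zeta''$. We have shown that
\[
\limsup_{\zeta',\zeta''\to\zeta}\frac{|(g_0z,k)\cdot\Delta D\phi-\ell_l(\Delta\zeta)|}{|\Delta\zeta|}\le C(\zeta)\delta_l .
\]
Since $\delta_l\to0$, the forms $\ell_l$ are a Cauchy sequence. Their limit is the strict derivative of $(g_0z,k)\cdot D\phi$ at $\zeta$. The vector $(g_0,k)$ was arbitrary.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Since $z\phi_z\le p_+\phi$, Propositions~\ref{prop:lower}, \ref{prop:bdry} and~\ref{prop:interior} show that $\psi$ is regular, and they give (iii).

Along the optimal strategy of Proposition~\ref{prop:exist}, $K\phi(Z,X)$ is a martingale. By It\^o's formula, $\cL^{a_t}\phi(Z_t,X_t)=0$ for almost every $t$ before the exit time. Thus $a_t$ is the unique minimizer of $a\mapsto\cL^a\phi$, which is \eqref{eq:feedback}. This proves (ii).

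For (i), let $u$ be a bounded classical solution, written in the variable $z$. Lemma~\ref{lem:ito} gives $u\le\phi$. The infimum in \eqref{eq:HJB} is finite, so $u_{zz}\ge0$ and $\cL^au$ is convex in $a$. Given $\delta>0$, glue locally constant near-minimizers by a partition of unity. This yields a smooth feedback $a(z,x)$ with $\cL^au\le\delta$. The closed-loop equation has a strong solution until $Z$ leaves $(0,1)$. It is admissible, because $m$ is a bounded local martingale under $\Q$ and so has finite quadratic variation. It\^o's formula gives $\phi\le u+\delta/\la$. Hence $u=\phi$. \qed

\subsection{Proof of Theorem~\ref{thm:suff}}\label{sec:3.5}

In case (b), Proposition~\ref{prop:basic}(iv) with $e=\rho$ gives
\[
\theta y_0+\rho\cdot\nabla y_0\ge p_-\big(\theta_--\la^{-1/2}\|\partial_\rho\vartheta\|_\infty\big)>0 .
\]

In case (a), we may assume that $\rho\ne0$. We claim that $\phi(z,x+u\rho)\le\phi(z,x)$ for $u>0$. This needs an argument, because a higher Sharpe ratio hurts an individual who is short the stock. We therefore reflect the stock noise whenever she is short.

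Write $b(x+u\rho)-b(x)=\beta(x,u)\rho$, so that $\beta$ is Lipschitz and $\beta(x,0)=0$. Take a strategy $a$ from $(z,x)$ in the original model. Put $\iota_t=1$ if $a_t\le0$ and $\iota_t=-1$ if $a_t>0$. Solve
\[
dU_t=\beta(X_t,U_t)\,dt+(\iota_t-1)\,dB_t,\qquad U_0=u,
\]
until $U$ reaches zero. From that time on, set $U=0$ and reset $\iota=1$. Let $\tilde B=\int\iota\,dB$ and $\tilde X=X+U\rho$. Then $(\tilde B,\bar B)$ is a Brownian motion, and $\tilde X$ is the factor that it drives from $x+u\rho$. Since $U\ge0$, we have $\theta(\tilde X)\ge\theta(X)$.

Use the strategy $\iota a$ in this second market. Its state $\tilde Z$ satisfies
\[
d(\tilde Z-Z)=r(\tilde Z-Z)\,dt+\big(\iota a\,\theta(\tilde X)-a\,\theta(X)\big)\,dt .
\]
The last term is nonpositive while $U>0$, because then $\iota a=-|a|$. It vanishes afterward. So $\tilde Z\le Z$, and ruin occurs no earlier in the second market. Lemma~\ref{lem:ito}, applied to $\phi$, gives $\phi(z,x+u\rho)\le\E^xe^{-\la\tau}$. This proves the claim.

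It follows that $\rho\cdot\nabla y_0\ge0$. Hence the essential infimum in \eqref{eq:T} is at least $\theta_-p_-$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:3.6}

Let $d=1$ and $\rho\ne0$, and define
\[
h(x)=\exp\Big(-\frac1\rho\int_0^x\theta(\xi)\,d\xi\Big),\qquad g=(\cA+r-\la)h .
\]
Then $\theta h+\rho h'=0$. Thus the curves $y=\kappa h(x)$ are the ones along which the stock noise moves the state of the game. The next proposition applies when such a curve touches the free boundary from below.

\begin{prop}\label{prop:min}
Suppose that $y_0/h$ has a local minimum at $x_0$, with value $\kappa$, and that $g(x_0)>0$. Then there are $z_1\in(0,1)$ and $\delta>0$ such that
\begin{equation}\label{eq:minp}
\phi_z(z,x)\ge\kappa h(x)\qquad\text{for }z_1<z\le1,\quad|x-x_0|\le\delta .
\end{equation}
The function $\phi(\cdot,x_0)$ is affine on $[z_1,1]$, and no optimal strategy exists from $(z,x_0)$ when $z_1<z<1$.
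\end{prop}

\begin{proof}
Choose $\delta,\gamma>0$ so that $y_0\ge\kappa h$ and $g\ge\gamma$ for $|x-x_0|\le2\delta$. Let $|x_1-x_0|\le\delta$ and $z_1\in[1/2,1)$, and put $O=(z_1,1)\times(x_1-\delta,x_1+\delta)$. For small $\eps>0$, set $z^\eps=z-\eps(z-z_1)$ and
\[
u(z,x)=\phi(z^\eps,x)+\eps\kappa h(x)(z-z_1)-\eps\eta(x-x_1)^4 ,
\]
where $\eta>0$ is chosen below. Direct computation gives, almost everywhere,
\begin{align*}
\cL^a\big[\phi(z^\eps,x)\big]&=(\cL^{(1-\eps)a}\phi)(z^\eps,x)-\eps rz_1\phi_z(z^\eps,x),\\
\cL^a\big[h(x)(z-z_1)\big]&=g(x)(z-z_1)+rz_1h(x).
\end{align*}
The second line does not depend on $a$, because $\theta h+\rho h'=0$. Hence, on $O$ and for every $a$,
\begin{equation}\label{eq:slide}
\eps^{-1}\cL^au\ge rz_1\big(\kappa h-\phi_z(z^\eps,x)\big)+\kappa\gamma(z-z_1)-C_1\eta(x-x_1)^2 ,
\end{equation}
where $C_1$ does not depend on $x_1$, $z_1$, $\eta$ or $\eps$.

By convexity, $\phi(z,x)-\phi(z^\eps,x)\ge\eps(z-z_1)\phi_z(z^\eps,x)$. So on the open set $O'=O\cap\{u>\phi\}$,
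\[
\big(\kappa h-\phi_z(z^\eps,x)\big)(z-z_1)>\eta(x-x_1)^4 .
\]
On $O'$, the first two terms on the right of \eqref{eq:slide} are therefore positive. By the arithmetic-geometric mean inequality, their sum is at least $\sqrt{2r\kappa\gamma\eta}\,(x-x_1)^2$. Fix $\eta$ so small that $\sqrt{2r\kappa\gamma\eta}\ge C_1\eta$. Then $u$ is a subsolution on $O'$.

Next, fix $z_1$ so close to $1$ that $\kappa h(x)(1-z_1)\le\eta\delta^4$ for $|x-x_0|\le2\delta$. Since $\phi$ increases in $z$, we have $u\le\phi$ on the sides $x=x_1\pm\delta$. The same holds on $z=z_1$. On $z=1$, \eqref{eq:hess} gives
\[
u-\phi\le-\eps(1-z_1)(y_0-\kappa h)+C\eps^2\le C\eps^2 .
\]
Proposition~\ref{prop:basic}(iii), applied on $O'$, shows that $u-\phi\le C\eps^2$ throughout $O$. Take $x=x_1$, divide by $\eps$, and let $\eps\to0$. This proves \eqref{eq:minp}.

At $x_0$, convexity gives the reverse inequality $\phi_z(z,x_0)\le y_0(x_0)=\kappa h(x_0)$. So $\phi(\cdot,x_0)$ is affine on $[z_1,1]$.

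Finally, suppose that $Z$ is optimal from $(z,x_0)$ with $z_1<z<1$. Take a small closed ball about $(z,x_0)$ inside $(z_1,1)\times(x_0-\delta,x_0+\delta)$. Let $\sigma>0$ be the minimum of $1$ and the exit time of $(Z,X)$ from this ball. For small $|\eps|$, the process $Z_t+\eps e^{rt}$ is a strategy up to $\sigma$. Therefore
\[
\phi(z+\eps,x_0)\le\E^{x_0}\big[e^{-\la\sigma}\phi(Z_\sigma+\eps e^{r\sigma},X_\sigma)\big],
\]
with equality at $\eps=0$. Differentiate at $\eps=0$, and use \eqref{eq:minp} and Dynkin's formula:
\begin{align*}
\kappa h(x_0)=\E^{x_0}\big[e^{(r-\la)\sigma}\phi_z(Z_\sigma,X_\sigma)\big]&\ge\kappa\E^{x_0}\big[e^{(r-\la)\sigma}h(X_\sigma)\big]\\
&=\kappa h(x_0)+\kappa\E^{x_0}\int_0^\sigma e^{(r-\la)t}g(X_t)\,dt .
\end{align*}
The last term is positive, which is a contradiction.
\end{proof}

It remains to construct the model. Consider \eqref{eq:OU} with $\rho\in(0,1)$, and fix $\theta_0>0$ with $\theta_0^2>2\rho^2(\la-r)$. For $n>\theta_0$, let $\theta$ be any smooth nonincreasing function with
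\[
\theta=n\ \text{ on }(-\infty,-1/n],\qquad\theta=\theta_0\ \text{ on }[0,\infty),
\]
and put $f=(\mu-r)/\theta$. The Standing Assumption holds for each $n$, and the process $X$ does not depend on $n$. On $[0,\infty)$ we have $h(x)=e^{-\theta_0x/\rho}$ and
\[
g(x)=h(x)\Big(\frac{\theta_0^2}{2\rho^2}+\frac{b_0\theta_0x}{\rho}+r-\la\Big)>0 .
\]

\emph{The value $y_0(1)$ is bounded in $n$.} Let $p=p(\theta_0)$. On $(0,1)\times(0,2)$, consider
\[
u=1-L(1-z^p)-(x-1)^2 .
\]
By \eqref{eq:power}, $\cL^au\ge\la(L-1)-\cA[(x-1)^2]$. This is nonnegative for some $L\ge1$ that does not depend on $n$. We have $u\le1$ on $z=1$ and $u\le0$ on the other three sides. Hence $u\le\phi$, and so $y_0(1)\le Lp$.

\emph{The value $y_0(0)$ tends to infinity with $n$.} Start from $(z,0)$ with $0<z<1$, and use the strategy $a_t=-n^{-1/2}Z_t1_{\{X_t\le-1/n\}}$. Up to ruin,
\[
\log Z_t\le\log z+rt-n^{1/2}\int_0^t1_{\{X_s\le-1/n\}}\,ds-n^{-1/2}\int_0^t1_{\{X_s\le-1/n\}}\,dB_s .
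\]
Let $t_0=-(\log z)/(2r)$, and fix $T>t_0$. The last term tends to zero in probability, uniformly on $[0,T]$. On $[0,t_0]$, the other terms sum to at most $\frac12\log z<0$. On $[t_0,T]$, their sum tends uniformly to $-\infty$, because $X$ almost surely spends positive time in $(-\infty,0)$ before $t_0$. Thus $\P(\tau\le T)\to0$ for every $T$, and $\phi(z,0)\to0$. By convexity, $y_0(0)\ge(1-\phi(z,0))/(1-z)$. Since $z$ can be arbitrarily close to $1$, we conclude that $y_0(0)\to\infty$.

Fix $n$ so large that $y_0(0)/h(0)>y_0(1)/h(1)$. Since $y_0\ge1$, the ratio $y_0/h$ tends to infinity as $x\to\infty$. It therefore attains its minimum over $[0,\infty)$ at some $x_0>0$. Proposition~\ref{prop:min} gives (i) and (iii) of Theorem~\ref{thm:counter}, with $w_1=(1-z_1)c/r$. Statement (ii) follows from (i) and Theorem~\ref{thm:game}. \qed

\section{Summary and Conclusions}\label{sec:4}

In the factor models considered here, the duality between lifetime ruin and a game of stopping and control holds for every correlation, as do convexity and local $\mathcal C^{1,1}$ regularity. Regularity in the sense of Section~\ref{sec:2.3} holds exactly when the free boundary of the game is uniformly transversal to the stock noise. For one factor, the leverage effect guarantees this and so justifies the feedback formula \eqref{eq:feedback}. With the opposite sign of the correlation, the free boundary can be tangent to the stock noise, and the minimum probability of ruin need not be attained.

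Some questions remain open. We do not know whether $\psi$ is $\mathcal C^2$ in the models of Theorem~\ref{thm:counter}; what we show to fail there is strict convexity, smooth pasting and attainment. For several correlated factors with different speeds of mean reversion, Theorem~\ref{thm:main} applies, but we have verified \eqref{eq:T} only under the smallness condition of Theorem~\ref{thm:suff}(b). Unbounded Sharpe ratios, as in the Heston model, lie outside our assumptions.

{\footnotesize
\section*{References}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent 20pt }

\refitem Bai, L. and L. Miao (2026), Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control, arXiv:2609.15581.

\refitem Bayraktar, E., X. Hu, and V. R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, {\it Insurance: Mathematics and Economics}, 49: 194-206. arXiv:1003.4216.

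\refitem Bayraktar, E. and Y.-J. Huang (2013), On the multidimensional controller-and-stopper games, {\it SIAM Journal on Control and Optimization}, 51: 1263-1297.

\refitem Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, {\it Finance and Stochastics}, 15: 785-818. arXiv:0704.2244.

\refitem Bayraktar, E. and Y. Zhang (2015), Minimizing the probability of lifetime ruin under ambiguity aversion, {\it SIAM Journal on Control and Optimization}, 53: 58-90.

\refitem Berestycki, H. and L. Nirenberg (1991), On the method of moving planes and the sliding method, {\it Boletim da Sociedade Brasileira de Matem\'atica}, 22: 1-37.

\refitem De Angelis, T. and G. Peskir (2020), Global $C^1$ regularity of the value function in optimal stopping problems, {\it Annals of Applied Probability}, 30: 1007-1031.

\refitem De Angelis, T. and G. Stabile (2019), On Lipschitz continuous optimal stopping boundaries, {\it SIAM Journal on Control and Optimization}, 57: 402-436.

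\refitem Ferrari, G. and T. N. Sch\"utz (2026), Optimal consumption and portfolio choice with no-borrowing constraint in the Kim-Omberg model: the complete market case, arXiv:2603.02820.

\refitem Gilbarg, D. and N. S. Trudinger (2001), {\it Elliptic Partial Differential Equations of Second Order}, Springer, Berlin.

\refitem Ishii, H. (1995), On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions, {\it Funkcialaj Ekvacioj}, 38: 101-120.

\refitem Karatzas, I. and W. D. Sudderth (2001), The controller-and-stopper game for a linear diffusion, {\it Annals of Probability}, 29: 1111-1127.

\refitem Kinderlehrer, D. and L. Nirenberg (1977), Regularity in free boundary problems, {\it Annali della Scuola Normale Superiore di Pisa}, 4: 373-391.

\refitem Kramkov, D. and M. S\^irbu (2006), On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, {\it Annals of Applied Probability}, 16: 1352-1384.

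\refitem Krylov, N. V. (1990), Smoothness of the value function for a controlled diffusion process in a domain, {\it Mathematics of the USSR-Izvestiya}, 34: 65-95.

\refitem Kunita, H. (1990), {\it Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, Cambridge.

\refitem Lindvall, T. and L. C. G. Rogers (1986), Coupling of multidimensional diffusions by reflection, {\it Annals of Probability}, 14: 860-872.

\refitem Lions, P.-L. (1983), A remark on Bony maximum principle, {\it Proceedings of the American Mathematical Society}, 88: 503-508.

\refitem Mostovyi, O. and M. S\^irbu (2019), Sensitivity analysis of the utility maximisation problem with respect to model perturbations, {\it Finance and Stochastics}, 23: 595-640.

\refitem Nutz, M. and J. Zhang (2015), Optimal stopping under adverse nonlinear expectation and related games, {\it Annals of Applied Probability}, 25: 2503-2534.

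\refitem Savin, O. (2007), Small perturbation solutions for elliptic equations, {\it Communications in Partial Differential Equations}, 32: 557-578.

\refitem Sion, M. (1958), On general minimax theorems, {\it Pacific Journal of Mathematics}, 8: 171-176.

\refitem Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, {\it North American Actuarial Journal}, 8 (4): 105-126.
\par}

\end{document}
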